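# Regret-Minimizing Experience Replay Can Be Arbitrarily Slower than Uniform Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized experience replay assigns weights to Bellman updates. Liu et al. (2021) propose choosing the weights of each iteration to minimize the regret of the next policy, and derive their algorithms from a relaxation of this problem. We determine what an exact solution would achieve. We count iterations with tabular Q functions, exact Bellman targets, a full-support start distribution and a pessimistic initial table whose value error is at most one. In this setting, uniform replay has worst-case regret $\gamma^k$ after $k$ iterations.

We prove that exact regret minimization with greedy policies has worst-case regret exactly $\gamma\min\{1,\gamma+\gamma^2\}^{k-1}$, even under the best tie-breaking. For $\gamma>(\sqrt5-1)/2$, it can need a number of iterations linear in the number of states on deterministic acyclic MDPs that uniform replay solves in four. The lower bound extends to softmax policies at low temperature, and a similar one holds with lookahead. We also determine the price of asking only that the greedy policy never get worse at any state. With $H=1/(1-\gamma)$, the best such weights need $\Theta(H^2)$ iterations in the worst case to bring the regret below $1/4$, against $\Theta(H)$ for uniform replay.

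## 1 Introduction

Off-policy reinforcement learning (RL) reuses stored transitions, and prioritization decides which ones to emphasize. Prioritized Experience Replay (PER) [2] favors large temporal-difference errors, and DisCor [3] favors accurate targets. Liu et al. [1] observe that both criteria are proxies for the return, and give a tabular example in which both need more iterations than unweighted value iteration. Their remedy is to choose the weights that minimize the regret of the updated policy. Relaxing this problem and approximating the solution yields their algorithms ReMERN and ReMERT.

This derivation suggests that tighter relaxations should give better algorithms. In this paper, we study the end point of that program, in which the regret minimization problem is solved exactly with full knowledge of the MDP. We consider tabular Q functions with exact targets and pessimistic initialization.

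We first compute the worst-case regret of the exact solution for every discount factor and every number of iterations. Its convergence factor is $\min\{1,\gamma+\gamma^2\}$, while that of uniform replay is $\gamma$. The regret objective therefore fails the test that motivated it, and for $\gamma>(\sqrt5-1)/2$ it fails by an unbounded factor. The hard MDPs are acyclic, so the *recurring probability* that controls the error term in [1] is zero at all nonterminal states. Planning the weights up to about $H\ln2$ iterations ahead does not remove the obstruction.

We then keep only one consequence of exact regret minimization, namely that the policy never gets worse at any state. The weights may now be planned arbitrarily far ahead. This restores convergence independent of the number of states, but the optimal number of iterations is quadratic in the horizon. Even if only the expected return must be nondecreasing, $\Omega(H^{3/2})$ iterations are necessary.

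## 2 Background

### 2.1 Preliminaries

We consider finite MDPs with state space $\mathcal S$, state-dependent action sets, transitions $P$, rewards $r$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. There is an absorbing terminal state whose reward and estimated value are zero. The start distribution $\rho_0$ and the buffer distribution $\mu$ have full support.

The return of a policy is $\eta(\pi)=\mathbb E_{\rho_0}V^\pi$, and $\mathrm{Regret}(\pi)=\eta(\pi^*)-\eta(\pi)$. For a table $Q$, write $V(s)=\max_aQ(s,a)$ and $\mathcal B^*Q=r+\gamma PV$. A policy is *greedy* for $Q$ if it uses only maximizing actions. It may randomize among them. All norms are sup norms. An MDP is *acyclic* if no nonterminal state can be revisited.

An *instance* is an MDP together with an initial table satisfying
$$Q_0\le\mathcal B^*Q_0,\qquad \|V^*-V_0\|\le1 .$$
The first condition is what we mean by pessimistic initialization. It holds, for example, for the zero table when rewards are nonnegative. The second condition fixes the scale.

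### 2.2 Related Work

The closest work is [1], which formulates the problem studied here but does not analyze the sequence of its exact solutions. Mattar and Daw [4] earlier proposed ranking backups by their immediate effect on the return. Li et al. [5] bound a version of this quantity by the temporal-difference error and show that it gives an optimal order on a linear gridworld. ROER [6] derives priorities from a regularized return, and Korniak et al. [7] study empirically when nonuniform replay helps.

Monotonic improvement is the aim of conservative policy iteration [8] and of value-based variants such as [9]. The monotonicity technique of Sidford et al. [10] keeps the value *estimates* increasing, which does not make the true values of the policies increase. Our Lemma 1 is that standard argument. One of our upper bounds alternates improvement and evaluation, as in modified policy iteration [11].

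The rate $\gamma^k$ and its optimality on a chain are known; see [12]. That the largest immediate improvement can be a poor choice is known for the simplex method [13] and for strategy iteration in games [14]. Those results concern pivoting with exact evaluation, whereas our obstruction comes from estimates that lag behind the policy. We know of no earlier worst-case rate for regret-minimizing replay, and no earlier lower bound separating monotone replay from value iteration.

## 3 Limits of Prioritization via Regret Minimization

### 3.1 Revisiting the Regret Objective

Take $\gamma=0.8$, states $s_0,\dots,s_n$, and *gates* $z_0,\dots,z_n$.

- State $s_0$ offers reward $1$ and terminates.
- At $z_j$, the agent can *stop* for a tiny reward or *go* to $s_j$. Initially it prefers to stop.
- At $s_j$ with $j\ge1$, it can *collect* reward $0.36$ and move to $z_{j-1}$. It can also *jump* to any $s_i$ with $i<j$, for a tiny reward that increases with $i$.

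The optimal policy always collects and goes, and has value $1$ at every $s_j$. Uniform replay finds it in four iterations.

Now suppose that the policy is optimal at $s_0,\dots,s_f$, while $z_f,\dots,z_n$ still stop. At a later state $s_j$, collecting is worth about $0.36$ and jumping to $s_f$ is worth about $0.8$. A regret minimizer must therefore make that jump greedy. But the estimate at $s_f$ is still tiny, so all estimates at $s_j$ must be kept tiny, and $z_j$ cannot open.

Once the estimate at $s_f$ rises, $z_f$ opens and $s_{f+1}$ becomes a slightly better destination. Its estimate is again tiny, and the situation repeats. At most one gate opens per iteration.

For general $\gamma$, collecting pays $1-\gamma^2$. The trap works when $\gamma>1-\gamma^2$, that is, when $\gamma>(\sqrt5-1)/2$.

### 3.2 Problem Formulation

At iteration $k$, the problem of [1] is
$$
\min_{w_k\ge0,\ \mathbb E_\mu w_k=1}\ \mathrm{Regret}(\pi_k)\quad\text{s.t.}\quad Q_k\in\arg\min_Q\ \mathbb E_\mu\big[w_k\,(Q-\mathcal B^*Q_{k-1})^2\big], \tag{1}
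$$
where $\pi_k$ is the policy of $Q_k$. In the tabular case, entries with positive weight move to their targets. We leave entries with zero weight unchanged, as gradient descent would. Thus, entry by entry,
$$
Q_k=Q_{k-1}+\beta_k\,(\mathcal B^*Q_{k-1}-Q_{k-1}), \tag{2}
$$
with $\beta_k(s,a)\in\{0,1\}$.

All our results also hold for $\beta_k(s,a)\in[0,1]$, which models a weighted update with step size $\min\{w_k,1\}$. The normalization of $w_k$ restricts neither model, since surplus weight can be placed on the terminal state. Uniform replay is $\beta_k\equiv1$. To *update* an entry means to take $\beta_k=1$ there.

Liu et al. take $\pi_k$ to be a softmax of $Q_k$. We use greedy policies, and return to softmax policies in Theorem 2.

**Definition 1 (Runs).** A *run* is a sequence $(Q_k,\pi_k)_{k\ge0}$ satisfying (2), with $\pi_k$ greedy for $Q_k$. Write $U_k=V^{\pi_k}$. A run is:

- *regret-minimizing* if every $(\beta_k,\pi_k)$ with $k\ge1$ minimizes $\mathrm{Regret}(\pi_k)$ given $Q_{k-1}$;
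- *$\zeta$-monotone* if $U_l(s)\ge U_k(s)-\zeta$ for all $s$ and $k\le l$, and *monotone* if this holds with $\zeta=0$;
- *return-monotone* if $\eta(\pi_k)$ is nondecreasing.

**Definition 2 (Worst-Case Regret).** For a class $\mathcal C$ of runs, let
$$R_{\mathcal C}(k)=\sup_{\text{instances}}\ \inf_{\text{runs in }\mathcal C}\mathrm{Regret}(\pi_k).$$
We write $R_{\rm rm}$, $R_{\rm mon}$ and $R_{\rm all}$ for regret-minimizing, monotone and unrestricted runs.

The infimum lets the run know the MDP and break every tie in its favor. The baseline is $R_{\rm all}(k)=\gamma^k$, which uniform replay attains.

### 3.3 The Exact Rate of Regret-Minimizing Replay

**Theorem 1.** For every $\gamma\in(0,1)$ and $k\ge1$,
$$R_{\rm rm}(k)=\gamma\,\min\{1,\gamma+\gamma^2\}^{k-1}.$$
Moreover:

(a) Let $\gamma>(\sqrt5-1)/2$, $n\ge1$ and $\varepsilon>0$. There is a deterministic acyclic instance with $2n+3$ states and at most $n+1$ actions per state on which every regret-minimizing run has regret at least $\gamma-\varepsilon$ for all $k\le n+1$. Uniform replay has regret zero on this instance for all $k\ge4$.

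(b) Every instance has a regret-minimizing run with $\mathrm{Regret}(\pi_k)\le3H^2|\mathcal S|/k$ for all $k\ge1$.

The proof is in Appendix A. Parts (a) and (b) show that, for fixed $\gamma$ above the threshold, the worst-case number of iterations needed to bring the regret below $1/4$ is $\Theta(|\mathcal S|)$.

One might try to repair the objective by smoothing the policy or by looking further ahead. A *round with lookahead $m$* chooses $m$ consecutive iterations and a final greedy policy to minimize the regret of that policy. It then executes any nonempty prefix of the plan. Rounds with $m=1$ are regret-minimizing iterations.

**Theorem 2.** Fix $\gamma\in(0,1)$, integers $k,m\ge1$ and $\varepsilon>0$.

(a) Let the policies in (1) be $\pi_t(a|s)\propto\exp(Q_t(s,a)/\tau)$. There is an acyclic instance on which, for all sufficiently small $\tau$, every sequence of exact solutions has $\mathrm{Regret}(\pi_k)\ge R_{\rm rm}(k)-\varepsilon$.

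(b) There is an acyclic instance on which every greedy policy produced in the first $k$ rounds with lookahead $m$ has regret at least
$$\gamma^m\min\{1,\gamma^m(1+\gamma)\}^{k-1}-\varepsilon .$$

The proof is in Appendix B. Multiplying the rewards and $Q_0$ by $1/\tau$ turns (a) into a statement about the unit temperature used in [1]. By (b), the regret can stay above $1/2$ for arbitrarily many rounds whenever $m\le\ln(1+\gamma)/\ln(1/\gamma)$. This bound on $m$ is asymptotic to $H\ln2$.

### 3.4 The Price of Monotonic Improvement

Regret-minimizing runs are monotone (Lemma 2). A monotone run may decline an improvement, so it can refuse the jumps of Section 3.1. It still loses a factor of $H$.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for $H\ge C$ and $k\ge1$,
$$
\tfrac12\exp\Big(-\frac{Ck}{H^2}\Big)\ \le\ R_{\rm mon}(k)\ \le\ \min\Big\{\frac{H^2}{k},\ 2\exp\Big(-\frac{k}{6H^2\ln(2H)}\Big)\Big\}.
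$$
Furthermore, for $0\le\zeta\le1/C$, there is an instance on which every $\zeta$-monotone run has regret at least $1/4$ for all $k\le cH\min\{H,1/\zeta\}$. Both lower bounds use acyclic MDPs with at most two actions per state.

The proof is in Appendix C. The construction passes a reward through order $H$ stages. Each stage has a shortcut of constant expected length and a corridor of length about $H/2$. The optimal policy uses the shortcuts, so discounting costs it only a constant factor. However, a shortcut is worse than the corridor until further decisions behind it have been learned. We show that a monotone run must wait for the corridor in at least half of the stages.

A run judged only by its return can offset a loss at one state with a gain at another. A polynomial slowdown remains.

**Theorem 4.** There are absolute constants $c,C>0$ such that, for $H\ge C$, there is an instance with at most two actions per state on which every return-monotone run has regret at least $1/4$ for all $k\le cH^{3/2}$.

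The proof is in Appendix D. This instance has cycles and a highly nonuniform $\rho_0$.

### 3.5 Comparison between the Requirements

For large $H$, the worst-case number of iterations needed to bring the regret below $1/4$ is as follows.

| Requirement on the weights | Iterations for the best such weights |
|---|---|
| None (uniform replay is optimal) | $\Theta(H)$ |
| The return never decreases | between $\Omega(H^{3/2})$ and $O(H^2)$ |
| No state's value ever decreases | $\Theta(H^2)$ |
| Each iteration solves (1) | linear in the number of states, for fixed $H$ |

These results concern the objective (1). They are not lower bounds for ReMERN or ReMERT, which do not solve it exactly. They show that relaxing (1) matters for more than tractability: a rule that matches uniform replay in the worst case must sometimes make its policy worse.

We count iterations, as the motivating example of [1] does. This is the relevant cost when weights multiply the loss and each iteration processes the same amount of data. We make no claim about the number of individual entries updated.

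## 4 Conclusion and Future Work

We determined the exact worst-case rate of regret-minimizing replay in the tabular setting with pessimistic initialization. It is slower than the rate of uniform replay for every discount factor, and gives no convergence independent of the number of states once $\gamma\ge(\sqrt5-1)/2$. Monotonic improvement alone raises the optimal number of iterations from $\Theta(H)$ to $\Theta(H^2)$.

Two questions remain. The first is the exponent for return-monotone runs, which lies between $3/2$ and $2$. The second is whether monotonicity also has a price when cost is measured in individual backups.

## A Proof of Theorem 1

### A.1 Upper Bounds

**Lemma 1.** In every run, $Q_k\le Q_{k+1}\le\mathcal B^*Q_k$ and $V_k\le U_k\le V^*$.

*Proof.* If $Q_k\le\mathcal B^*Q_k$, then (2) and the monotonicity of $\mathcal B^*$ give $Q_k\le Q_{k+1}\le\mathcal B^*Q_k\le\mathcal B^*Q_{k+1}$. The first claim follows by induction. Since $\pi_k$ is greedy, $V_k\le r^{\pi_k}+\gamma P^{\pi_k}V_k$. Iterating this inequality gives $V_k\le U_k$. ∎

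In particular, uniform replay has regret at most $\|V^*-V_k\|\le\gamma^k$.

Call an action $a$ *available* at $s$ after iteration $k$ if $(\mathcal B^*Q_k)(s,a)\ge V_k(s)$. Let $\mathcal M_k$ be the MDP restricted to available actions. For a deterministic policy $\pi$, a *$\pi$-step* updates exactly the entries $(s,\pi(s))$.

**Lemma 2.** Every possible $\pi_{k+1}$ uses only available actions. Conversely, every deterministic policy $\pi$ of $\mathcal M_k$ is greedy after a $\pi$-step. A regret-minimizing $\pi_{k+1}$ is optimal in $\mathcal M_k$ at every state, and satisfies $U_{k+1}\ge U_k$.

*Proof.* If $a$ is greedy for $Q_{k+1}$, then $(\mathcal B^*Q_k)(s,a)\ge V_{k+1}(s)\ge V_k(s)$. Conversely, a $\pi$-step raises the entry $(s,\pi(s))$ to at least $V_k(s)$ and leaves the other entries unchanged.

The MDP $\mathcal M_k$ has a deterministic policy that is optimal at all states. Since $\rho_0$ has full support, every regret minimizer has the same value function as this policy. Finally, $\pi_k$ is a policy of $\mathcal M_k$ by Lemma 1. ∎

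Let $e_k=\|V^*-V_k\|$ and $D_k=\|V^*-U_k\|$.

**Lemma 3.** Let $\pi_{k+1}$ be a deterministic optimal policy of $\mathcal M_k$, and let iteration $k+1$ be a $\pi_{k+1}$-step. Then
$$D_{k+1}\le\gamma e_k,\qquad e_{k+1}\le\gamma e_k+\gamma D_{k+1}.$$

*Proof.* A greedy policy of $\mathcal B^*Q_k$ belongs to $\mathcal M_k$. By Lemma 1, its value is at least $\max_a(\mathcal B^*Q_k)(\cdot,a)\ge V^*-\gamma e_k$. This proves the first inequality.

Fix $s$, let $a=\pi_{k+1}(s)$, and let $a^*$ be an optimal action of the original MDP. If $a^*$ is not available, then
$$V_{k+1}(s)\ge V_k(s)>(\mathcal B^*Q_k)(s,a^*)\ge V^*(s)-\gamma e_k.$$
If $a^*$ is available, optimality in $\mathcal M_k$ gives
$$Q^*(s,a)\ge U_{k+1}(s)\ge Q^{\pi_{k+1}}(s,a^*)\ge V^*(s)-\gamma D_{k+1}.$$
Combine this with $V_{k+1}(s)=(\mathcal B^*Q_k)(s,a)\ge Q^*(s,a)-\gamma e_k$. ∎

Repeating the step of Lemma 3 gives a regret-minimizing run. Since $e_k$ is nonincreasing, $e_{k+1}\le\min\{1,\gamma+\gamma^2\}e_k$. Together with $\mathrm{Regret}(\pi_k)\le D_k\le\gamma e_{k-1}$, this proves the upper bound on $R_{\rm rm}$.

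For part (b), put $E_k=\|U_k-V_k\|$. In the same run,
$$U_{k+1}-V_{k+1}=\gamma P^{\pi_{k+1}}(U_{k+1}-V_k),$$
so $E_{k+1}\le\gamma E_k+\|U_{k+1}-U_k\|$. Each $U_k(s)$ is nondecreasing and rises by at most one in total. Hence $\sum_k\|U_{k+1}-U_k\|\le|\mathcal S|$, and $\sum_kE_k\le H(1+|\mathcal S|)\le2H|\mathcal S|$.

Next, $D_{k+1}\le\gamma e_k\le\gamma(D_k+E_k)$ gives $\sum_kD_k\le H(1+2H|\mathcal S|)\le3H^2|\mathcal S|$. Part (b) follows because $D_k$ is nonincreasing.

### A.2 Lower Bound

We treat a general lookahead $m$. Put $\kappa=\gamma^m$, and fix $n\ge0$ and $\lambda\le1$ with
$$\kappa<\lambda<\kappa(1+\gamma).$$
Let $\theta_j=2^j\delta$ for a small $\delta>0$. The states are $s_0,\dots,s_n$, the gates $z_0,\dots,z_n$, the terminal state, and one corridor for each $j$. Corridor $j$ consists of $m-1$ single-action states with zero reward. An action that enters it reaches $s_j$ exactly $m$ steps later, directly if $m=1$.

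| State | Action | Reward | Transition |
|---|---|---|---|
| $s_0$ | collect | $r_0=1$ | terminate |
| $s_0$ | quit | $0$ | terminate |
| $s_j$, $j\ge1$ | collect | $r_j=\lambda^{j-1}(\lambda-\gamma\kappa)$ | move to $z_{j-1}$ |
| $s_j$, $j\ge1$ | $\text{jump}_i$, $0\le i<j$ | $\theta_i$ | enter corridor $i$ with probability $\lambda^{j-1-i}$, otherwise terminate |
| $z_j$ | stop | $\kappa\theta_j$ | terminate |
| $z_j$ | go | $0$ | enter corridor $j$ |

Choose $\delta$ so small that $\bar\theta=\theta_{n+1}$ is less than every $r_j$ and, for $1\le j\le n$,
$$
\kappa\lambda^{j-1}+\bar\theta<\lambda^j,\qquad \max\{r_j,\ \kappa^2\lambda^{j-2}\}+\bar\theta<\kappa\lambda^{j-1}. \tag{3}
$$
This is possible by the choice of $\lambda$.

Set $Q_0(z_j,\text{stop})=\kappa\theta_j$, and set all other entries to zero. We have $r_j+\gamma\kappa\lambda^{j-1}=\lambda^j$. By induction and (3), collect and go are the unique optimal actions, with $V^*(s_j)=\lambda^j$ and $V^*(z_j)=\kappa\lambda^j$. All rewards are nonnegative, so this is an acyclic instance.

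For $0\le f\le n$, define the policy $\sigma_f$ as follows. It goes at $z_i$ for $i<f$ and stops at the other gates. It collects at $s_0,\dots,s_f$ and plays $\text{jump}_f$ at every later $s_j$.

**Lemma 4.** Among policies that stop at $z_f,\dots,z_n$, the policy $\sigma_f$ is the unique minimizer of regret.

*Proof.* The restriction does not affect $s_0,\dots,s_f$ or $z_0,\dots,z_{f-1}$. For $j>f$, we show by induction on $j$ that $\text{jump}_f$ is uniquely optimal at $s_j$. Its value is $\theta_f+\kappa\lambda^{j-1}$. The alternatives have the following values:

- $\text{jump}_i$ with $i<f$ has value $\theta_i+\kappa\lambda^{j-1}$.
- Collect has value $r_j+\gamma\kappa\theta_{j-1}\le r_j+\bar\theta$.
- $\text{jump}_i$ with $f<i<j$ has value $\theta_i+\kappa\lambda^{j-1-i}(\theta_f+\kappa\lambda^{i-1})\le\bar\theta+\kappa^2\lambda^{j-2}$.

The first is smaller because $\theta_i<\theta_f$, and the other two are smaller by (3). Full support of $\rho_0$ gives uniqueness of the minimizer. ∎

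**Lemma 5.** Every greedy policy produced in the first $n+1$ rounds with lookahead $m$ stops at $z_n$.

*Proof.* Let $Q$ be the table at the start of a round, and put $Y=(\mathcal B^*)^mQ$. Every table reachable within $m$ iterations lies between $Q$ and $Y$. The corridor lengths give
$$
Y(z_j,\text{go})=\kappa V(s_j),\qquad Y(s_j,\text{jump}_i)=\theta_i+\kappa\lambda^{j-1-i}V(s_i). \tag{4}
$$
The entry $(z_j,\text{stop})$ always equals $\kappa\theta_j$. Say that $Q$ has *front* $f$ if

(i) $V(s_i)\ge\theta_i$ for $i<f$, and $V(s_f)<\theta_f$;

(ii) $V(s_j)\le Y(s_j,\sigma_f(s_j))$ for all $j$.

The table $Q_0$ has front $0$. Suppose that $Q$ has front $f$.

*Step 1: the later gates stay closed.* For $j>f$, conditions (i), (ii) and (4) give
$$
V(s_j)\le Y(s_j,\text{jump}_f)<2\theta_f=\theta_{f+1}. \tag{5}
$$
Thus $V(s_j)<\theta_j$ for all $j\ge f$. By (4), every greedy policy reachable in this round stops at $z_f,\dots,z_n$.

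*Step 2: every optimal plan ends with $\sigma_f$.* Consider the following plan. Update all corridor and gate entries in each of the $m$ iterations. In the last iteration, also update the entries $(s_j,\sigma_f(s_j))$.

Every path from a gate or a state $s_j$ to a different state $s_i$ has length at least $m$. Omitting earlier updates at the states $s_i$ therefore does not affect the final gate entries or the entries $(s_j,\sigma_f(s_j))$. These entries reach their values in $Y$. By (i), (ii), (4) and Step 1, $\sigma_f$ is then greedy. By Step 1 and Lemma 4, every optimal plan ends with $\sigma_f$.

*Step 3: the front advances by at most one.* Let $Q'$ be the table after any prefix of an optimal plan, and put $Y'=(\mathcal B^*)^mQ'\ge Y$. Estimates only increase, and $\sigma_f$ is greedy at the end of the plan. Hence
$$V'(s_j)\le Y(s_j,\sigma_f(s_j))\le Y'(s_j,\sigma_f(s_j))\quad\text{for all }j.$$
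If $V'(s_f)<\theta_f$, then $Q'$ has front $f$.

Otherwise, suppose $f<n$. For $j>f$, the last display and (5) give $V'(s_j)<\theta_{f+1}$, while the action $\sigma_{f+1}(s_j)$ has immediate reward at least $\theta_{f+1}$. For $j\le f$, the policies $\sigma_f$ and $\sigma_{f+1}$ agree at $s_j$. Hence $Q'$ has front $f+1$.

Each of the first $n+1$ rounds therefore starts with a front at most $n$, and Step 1 applies to it. ∎

*Completing the proof of Theorem 1.* A policy that stops at $z_n$ has regret at least
$$
\rho_0(z_n)\,\kappa\,(\lambda^n-\theta_n). \tag{6}
$$
Take $m=1$ and $n=k-1$. Letting $\rho_0(z_n)\to1$, $\delta\to0$ and $\lambda\uparrow\min\{1,\gamma+\gamma^2\}$ proves the lower bound on $R_{\rm rm}$.

For part (a), take $m=1$ and $\lambda=1$. The MDP is then deterministic, and (6) gives the regret bound. Under uniform replay,
$$V_1(s_0)=1,\qquad V_2(s_j)\ge\gamma,\qquad Q_3(z_j,\text{go})\ge\gamma^2,\qquad Q_4(s_j,\text{collect})\ge1-\gamma^2+\gamma^3 .$$
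The last quantity equals $\gamma+(1-\gamma)(1-\gamma^2)$. Jump entries never exceed $\gamma+\bar\theta$, and stop entries never exceed $\bar\theta$. For small $\delta$, only collect and go are greedy from iteration $4$ onward. ∎

With $n=0$ and $m=k$, Step 1 applies to arbitrary weights. This recovers the baseline $R_{\rm all}(k)\ge\gamma^k$.

## B Proof of Theorem 2

Part (b) follows from Lemma 5 and (6) with $n=k-1$, by letting $\rho_0(z_n)\to1$, $\delta\to0$ and $\lambda\uparrow\min\{1,\kappa(1+\gamma)\}$.

For part (a), use the same instance with $m=1$ and $n=k-1$, with parameters such that (6) exceeds $R_{\rm rm}(k)-\varepsilon$. Suppose the claim fails along a sequence $\tau\to0$. Pass to a subsequence on which the first $k$ step sizes, tables and policies converge. The limit satisfies (2) and has greedy policies. Regret is continuous in the policy, so it suffices to show that the limiting $\pi_k$ stops at $z_n$.

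**Step 1: Optimality at each state.** At positive temperature, the row $Q_{t+1}(s,\cdot)$ maximizes
$$q\mapsto\sum_a\mathrm{softmax}(q/\tau)_a\,Q^{\pi_{t+1}}(s,a)$$
over the rows allowed by (2). Otherwise, changing this one row would strictly increase the return, by policy improvement and full support. Put $y=\mathcal B^*Q_t$. The limit has three properties.

- (P1) $U_{t+1}\ge U_t$. Indeed, comparison with the unchanged rows gives $U_{t+1}\ge r^{\pi_t}+\gamma P^{\pi_t}U_{t+1}$.
- (P2) If $y(s,a)>Q_t(s,b)$ for all $b\ne a$, then $U_{t+1}(s)\ge Q^{\pi_{t+1}}(s,a)$. To see this, compare with the row that updates only $a$. Its softmax concentrates on $a$ as $\tau\to0$.
- (P3) If $s$ has at least two actions and $a$ uniquely maximizes $Q^{\pi_{t+1}}(s,\cdot)$, then $Q_{t+1}(s,a)=y(s,a)$. Indeed, far enough along the subsequence, $a$ is still the unique maximizer, so the displayed objective is strictly increasing in $q_a$.

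**Step 2: The limiting run.** We show by induction that, for $0\le t\le n$,
$$V_t(s_i)>\theta_i\ \text{ and }\ U_t(s_i)=\lambda^i\quad(i<t),\qquad V_t(s_j)<\theta_t\quad(j\ge t).$$
This holds for $t=0$. Whenever it holds for $t$, (4) shows that $\pi_{t+1}$ stops at $z_t,\dots,z_n$. The assertions for $i<t$ persist by Lemma 1 and (P1).

If $t\ge1$, applying (P2) to go gives $U_{t+1}(z_{t-1})=\gamma\lambda^{t-1}$. At $s_t$, collect has target at least $r_t>\theta_t>V_t(s_t)$, so (P2) gives $U_{t+1}(s_t)=\lambda^t$. Collect is the unique best action there, so (P3) gives $V_{t+1}(s_t)\ge r_t>\theta_t$.

For $j>t$, the target of $\text{jump}_t$ is at least $\theta_t>V_t(s_j)$. Thus (P2) gives $U_{t+1}(s_j)\ge\theta_t+\gamma\lambda^{j-1}$. By induction on $j$, the comparisons in Lemma 4 show that every other action has smaller value under $\pi_{t+1}$. Hence $\pi_{t+1}$ plays $\text{jump}_t$, and
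$$V_{t+1}(s_j)\le y(s_j,\text{jump}_t)<\theta_{t+1}.$$

This completes the induction. The case $t=n$ shows that $\pi_k$ stops at $z_n$, a contradiction. ∎

## C Proof of Theorem 3

### C.1 Lower Bounds

Assume $H\ge1160$. Put $L=\lfloor H/2\rfloor-1$, so that $L\ge H/4$ and $\gamma^{L+1}\ge1/2$. Let $p=1/72$, and fix $n\ge1$ and $g\in(0,1)$ with $g\ge\zeta$. Choose $M$ such that $2n(1-p)^M\le g$.

The state $x_0$ pays $1$ and terminates. For $1\le i\le n$, stage $i$ consists of two *ladders* and a corridor leading to $x_{i-1}$. A ladder with *base* $b$ has gates $z^1,\dots,z^M$ and *rungs* $s^1,\dots,s^M$. Write $z^0$ for the terminal state.

| State | Action | Reward | Transition |
|---|---|---|---|
| $z^j$ | stop | $0$ | terminate |
| $z^j$ | go | $-g$ | move to $s^j$ |
| $s^j$ | wait | $0$ | enter the corridor, reaching $x_{i-1}$ exactly $L$ steps later |
| $s^j$ | dash | $-g$ | move to $b$ with probability $p$, otherwise to $z^{j-1}$ |

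Corridor states have one action and zero reward. The first ladder has base $x_{i-1}$. The base of the second ladder is the top gate $z^M$ of the first. The top gate of the second ladder is called $x_i$. A final gate $x_\star$ can stop or go to $x_n$, with the same rewards as the other gates.

Set $Q_0=r$. Then $V_0\ge0$ and $V^*\le1$, so this is an acyclic instance. Negative rewards are only a convenience: adding $g$ to every reward, including at the terminal state, and $gH$ to $Q_0$ shifts all values and estimates equally.

**Lemma 6.** $V^*(x_\star)\ge\gamma^{290n}-290ng$.

*Proof.* Consider the policy that always goes and dashes. If the ladders allowed unlimited attempts, the time $T$ to reach $x_0$ would have mean $1+2n\cdot2/p=288n+1$. The probability of exhausting some ladder is at most $2n(1-p)^M\le g$. The value is therefore at least $\mathbb E\gamma^T-g\,\mathbb ET-g$. Apply Jensen's inequality. ∎

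Call a state *lit* at time $k$ if its estimate $V_k$ exceeds $g$. Let $t_i$ be the first time at which $x_i$ is lit, so that $t_0=0$. The inequalities $Q_k\le\mathcal B^*Q_{k-1}$ and $V_k\ge0$ give three facts.

- (F1) Go or dash can be greedy at time $k$ only if $k\ge1$ and one of its successors is lit at time $k-1$. Otherwise its entry is at most $-g+\gamma g<0$.
- (F2) A state other than $x_0$ can be lit only if one of its successors was lit earlier. Hence no state of stage $i$ is lit at a time $k\le t_{i-1}$.
- (F3) A wait entry of stage $i$ can exceed $g$ only at times $k\ge t_{i-1}+L$.

**Lemma 7.** In every $\zeta$-monotone run, $t_n\ge nL/2$.

*Proof.* Assume $t_n<\infty$. By (F2), $t_0<t_1<\dots<t_n$. Put $u_i=U_{t_i}(x_i)$. Then $u_0=1$, and Lemma 1 gives $g<u_i\le1$. Fix a stage $i$, write $x=x_{i-1}$, and let $\bar s$ be the top rung of its second ladder.

*Step 1: every stage has $u_i\ge u_{i-1}/6$.* Suppose that $\bar s$ waits at some time $t\le t_i$. At time $t_i$, go is the only greedy action at $x_i$. Therefore
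$$u_i=-g+\gamma U_{t_i}(\bar s)\ge-g+\gamma\big(\gamma^LU_t(x)-\zeta\big)\ge\tfrac12U_t(x)-2g .$$
Since $g<u_i$, it follows that
$$
u_i\ge U_t(x)/6. \tag{7}
$$
By (F1) and (F2), all rungs of the stage wait at time $t_{i-1}$. Their true value at that time is $\gamma^Lu_{i-1}$, and (7) gives $u_i\ge u_{i-1}/6$.

*Step 2: if $t_i<t_{i-1}+L$, then $u_i\ge6u_{i-1}$.* Let $t\in(t_{i-1},t_i]$ be the first time at which a gate or rung of the stage is lit, and let $s$ be such a state. By (F3), wait is not greedy at $s$, and neither is stop. By (F1), the greedy action has a successor that was lit at time $t-1$. This successor can only be $x$. Hence $s$ is a rung of the first ladder, and it dashes.

Also by (F1), every gate of the stage stops at time $t$, and $\bar s$ waits. The monotonicity requirement at $s$ now gives
$$-g+\gamma p\,U_t(x)=U_t(s)\ge\gamma^Lu_{i-1}-\zeta .$$
Thus $U_t(x)\ge u_{i-1}/(2p)=36u_{i-1}$, and (7) proves the claim.

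*Step 3: counting stages.* If $F$ stages have $t_i<t_{i-1}+L$, then $1\ge u_n\ge6^{F-(n-F)}$. Hence $F\le n/2$, and at least $n/2$ stages take at least $L$ iterations each. ∎

By (F1), $x_\star$ stops at all times $k\le t_n$. Lemmas 6 and 7 give
$$
\mathrm{Regret}(\pi_k)\ge\rho_0(x_\star)\big(\gamma^{290n}-290ng\big)\qquad\text{for all }k\le nH/8. \tag{8}
$$

For the bound on $R_{\rm mon}$, take $\zeta=0$ and $n=\lceil8k/H\rceil$, and let $g\to0$ and $\rho_0(x_\star)\to1$. Since $\gamma\ge e^{-2/H}$,
$$R_{\rm mon}(k)\ge e^{-580/H}e^{-4640k/H^2}\ge\tfrac12e^{-4640k/H^2}.$$

For $0\le\zeta\le1/1160$, take $g=\max\{\zeta,1/H\}$, $n=\lfloor1/(1160g)\rfloor$ and $\rho_0(x_\star)=1/2$. Then $290ng\le1/4$ and $\gamma^{290n}\ge1-290n/H\ge3/4$. Since $n\ge1/(2320g)$, (8) gives regret at least $1/4$ for all $k\le H/(18560g)$.

### C.2 Upper Bounds

**The bound $H^2/k$.** Fix a deterministic optimal policy $\pi^*$ with normalized discounted state distribution $d^*$. Start from a deterministic greedy policy and proceed in phases. For the current policy $\pi$, put
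$$A(s)=Q^\pi(s,\pi^*(s))-V^\pi(s)\le1,\qquad X_\ell=\{s:A(s)\ge\gamma^{\ell+1}\}.$$

A phase with parameter $\ell\ge0$ first makes $\ell$ $\pi$-steps and keeps the policy $\pi$. Afterward, $0\le V^\pi-V\le\gamma^\ell$. For $s\in X_\ell$, we then have
$$(\mathcal B^*Q)(s,\pi^*(s))\ge Q^\pi(s,\pi^*(s))-\gamma^{\ell+1}\ge V^\pi(s)\ge V(s).$$
By Lemma 2, one more iteration can switch all of $X_\ell$ to $\pi^*$ while keeping $\pi$ elsewhere. These switches have positive advantage, so the run is monotone. A switched state has $A(s)=0$ from then on, so the sets switched in different phases are disjoint.

It remains to choose $\ell$. Draw it with probabilities $(1-\gamma)\gamma^\ell$. Then $\mathbb E[\ell+1]=H$. For $0<x\le1$, we have $\Pr(\gamma^{\ell+1}\le x)=\gamma^{\ell_0}\ge x$, where $\ell_0$ is the least nonnegative integer with $\gamma^{\ell_0+1}\le x$.

The performance difference identity [8, Lemma 6.1] states that $\mathrm{Regret}(\pi)=H\sum_sd^*(s)A(s)$. Thus $\mathbb E\,d^*(X_\ell)\ge\mathrm{Regret}(\pi)/H$, and some fixed $\ell$ satisfies
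$$d^*(X_\ell)\ge(\ell+1)\,\mathrm{Regret}(\pi)/H^2 .$$
Use such an $\ell$ in each phase. The phases that begin before time $k$ have total length at least $k$, and each begins with regret at least $\mathrm{Regret}(\pi_k)$. Summing over these phases gives $k\,\mathrm{Regret}(\pi_k)/H^2\le1$.

**The exponential bound.** Let $\ell=\lceil H\ln(2H)\rceil\le3H\ln(2H)$. In each phase, choose $\pi$ as in Lemma 3 and make $\ell$ $\pi$-steps. The run is monotone by Lemma 2.

Suppose a phase begins with $\|V^*-V\|=e$. Then $\|V^*-V^\pi\|\le\gamma e$, and the phase ends with $\|V^\pi-V\|\le\gamma^\ell e$. The error therefore shrinks by a factor $\gamma+\gamma^\ell\le1-1/(2H)$. By Lemma 1,
$$\mathrm{Regret}(\pi_k)\le\exp\Big(-\frac{\lfloor k/\ell\rfloor}{2H}\Big)\le2\exp\Big(-\frac{k}{6H^2\ln(2H)}\Big).\qquad∎$$

## D Proof of Theorem 4

Modify the construction of Appendix C.1 so that stage $i$ has one rung $s_i$, one gate $x_i$, and its corridor. Go leads from $x_i$ to $s_i$. Dash leads from $s_i$ to $x_{i-1}$ with probability $p$, and otherwise back to $x_i$. Omit $x_\star$. Keep $L$ and $Q_0=r$, and take
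$$g=1/H,\qquad p=1/(2\sqrt H),\qquad n=\lfloor\sqrt H/16\rfloor,$$
with $H$ large enough that $n\ge4$. Then $g/p=4p$, and facts (F1)–(F3) still hold.

Choose $\rho_0$ with full support so that, for every $i$, the states outside $\{s_i,\dots,s_n\}$ have total mass at most $p\rho_0(s_i)/2$. Sufficiently fast geometric growth of $\rho_0(s_i)$ achieves this. In particular, $\rho_0(s_n)\ge1/2$.

We claim that $t_i\ge t_{i-1}+L$ in every return-monotone run. Suppose not, and let $t'<t_i$ be the first time at which $s_i$ is lit. By (F1), up to and including time $t'$, the gate $x_i$ stops and has estimate zero. By (F3), $s_i$ dashes at time $t'$. Thus $U_{t'}(s_i)\le p$. For $j>i$, every path from $s_j$ to $x_0$ passes through $x_i$, so $U_{t'}(s_j)\le0$. Consequently,
$$\eta(\pi_{t'})\le\tfrac32p\,\rho_0(s_i).$$

Let $t+1\le t'$ be the first time at which dash is greedy at $s_i$. Here $t\ge0$ by (F1), and
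$$0\le Q_{t+1}(s_i,\text{dash})\le-g+\gamma pV_t(x_{i-1}).$$
Hence $U_t(x_{i-1})\ge V_t(x_{i-1})\ge4p$. At time $t$, the state $s_i$ waits, so $U_t(s_i)\ge2p$. All true values are nonnegative by Lemma 1. Therefore $\eta(\pi_t)\ge2p\rho_0(s_i)>\eta(\pi_{t'})$, which contradicts return-monotonicity.

It follows that $t_{n-2}\ge(n-2)L$. By (F1) and (F2), $x_{n-1}$ stops at all times $k\le t_{n-2}$, so $U_k(s_n)\le0$ at those times.

Finally, the policy that always goes and dashes reaches $x_0$ from $s_n$ in a time $T$ with $\mathbb ET\le2n/p$. Since $\gamma^T\ge1-T/H$,
$$V^*(s_n)\ge1-\Big(\frac1H+g\Big)\frac{2n}{p}=1-\frac{8n}{\sqrt H}\ge\frac12 .$$
The regret is therefore at least $1/4$ for all $k\le(n-2)L$, and $(n-2)L=\Omega(H^{3/2})$. ∎
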